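# Q-Learning with Spreading without Continuity Assumptions: Convergence on General State Spaces

Claude

*Autonomous unpublished manuscript*

Ribeiro and Hemerly showed that tabular Q-learning still converges when each experience is spread, with vanishing weight, to other states. We extend their theorem to discounted problems on Borel subsets of $\mathbb R^d$, with finitely many actions and bounded costs, assuming no continuity of costs, transitions or action values. Our first theorem contains theirs. It gives convergence almost everywhere with respect to a reference measure that is compatible with the dynamics and locally dominates the experience. Our second theorem needs no densities, stationarity or mixing. For suitably shrinking Lipschitz spreading and persistent exploration, the time-averaged error along the trajectory vanishes whenever the states satisfy Hanneke's continuity condition on visit frequencies. If the states never repeat and are chosen independently of the costs, that condition is necessary for any method to succeed on all cost functions. We obtain no rates of convergence.

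## 1 Introduction

Q-learning [19] estimates the optimal action values $Q^*$ of a Markov decision process from experience. Step $t$ has three parts:

1. A state-action pair $z_t=(x_t,a_t)$ is tried.
2. A cost $r_t$ and a successor $y_t$ are observed.
3. $Q_t(z_t)$ is moved towards $r_t+\gamma V_t(y_t)$, where $V_t(y)=\min_aQ_t(y,a)$.

Ribeiro and Hemerly [10] let this experience update every pair $z$:

$$Q_{t+1}(z)=Q_t(z)+\alpha_t\sigma_t(z)\,[\,r_t+\gamma V_t(y_t)+K_t(z)-Q_t(z)\,].\tag{1}$$

The spreading function $\sigma_t$ expresses a belief about which pairs are similar, and the offset $K_t$ a belief about how their values differ. Write $\delta_t(z)=1\{z=z_t\}$. Their main result [10, Section 3.2] concerns a look-up table with the usual conditions $\sum\alpha_t\delta_t(z)=\infty$ and $\sum\alpha_t^2<\infty$. It states that $Q_t\to Q^*$ if $\delta_t\le C\sigma_t$, $\sigma_t-\delta_t=O(\alpha_t)$ and $\delta_tK_t=0$.

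This result has two attractive features: the beliefs may be wrong, and the limit does not depend on the action policy. However, it treats spreading as a summable perturbation, so each pair must be learned from its own visits. It says nothing about a continuum in which no state is seen twice, where all learning comes from spreading. The theorems known to us for that setting give up the first feature by assuming continuity, and most of them also fix the policy (Section 6).

We show that both features can be kept, under suitable exploration conditions. Theorem 1 extends the result of [10] to convergence almost everywhere. Theorem 2 gives time-averaged convergence under persistent exploration and one condition on visit frequencies. Theorem 3 shows that this condition is necessary for non-repeating, cost-independent experience. Section 4 verifies the hypotheses for single trajectories and repeated trials. Section 5 shows that vanishing exploration can destroy convergence, and gives a remedy.

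## 2 Generalising the State Space

Let $\mathcal X\subset\mathbb R^d$ be Borel, let $\mathcal A$ be finite, and put $\mathcal Z=\mathcal X\times\mathcal A$. A Borel kernel assigns to each $z$ the joint law of a cost $r\in[-R,R]$ and a successor $y$. The law of $y$ is $P(\cdot|z)$. For $0\le\gamma<1$, the operator

$$(\mathcal TQ)(z)=E[\,r+\gamma\min_aQ(y,a)\mid z\,]$$

is a contraction on bounded Borel functions. Its fixed point is $Q^*$, and $V^*=\min_aQ^*(\cdot,a)$. Since no continuity is assumed, the model covers every standard Borel state space, through any Borel injection into $\mathbb R^d$.

The history $\mathcal F_t$ contains $z_t,\alpha_t,\sigma_t,K_t$ and all earlier experiences. Given $\mathcal F_t$, the outcome $(r_t,y_t)$ is drawn from the kernel at $z_t$. On a single trajectory $x_{t+1}=y_t$, but restarts are allowed. The functions $\sigma_t$ and $K_t$ are jointly measurable in the history and $z$. We take $\alpha_t,\sigma_t(z)\in[0,1]$ and a fixed bounded Borel $Q_0$.

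For $z=(x,a)$ let $B(z,h)=\{(x',a)\in\mathcal Z:|x'-x|\le h\}$. Throughout, $|K_t|\le R$ and

$$|K_t(z)|\le\kappa(h)\quad\text{for }z\in B(z_t,h),$$

where $\kappa$ is deterministic and $\kappa(h)\to0$ as $h\to0$. This replaces $\delta_tK_t=0$.

Put $c_t=\alpha_t\sigma_t$ and $e_t=Q_t-Q^*$. The letter $C$ denotes constants that may change between occurrences. Since (1) is a convex combination, $\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,2R/(1-\gamma)\}$. Hence, for a constant $M$,

$$\|e_t\|_\infty\le M,\qquad\|Q_{t+1}-Q_t\|_\infty\le C\alpha_t.\tag{2}$$

Fix a nonincreasing $k:[0,\infty)\to[0,1]$ that is positive near $0$ and zero beyond $1$, such as the tent $k(s)=(1-s)_+$. Define

$$k_h(z,z')=1\{a=a'\}\,k(|x-x'|/h).$$

For a finite measure $\nu$ on $\mathcal Z$, let $\nu_{z,h}$ be the probability measure proportional to $k_h(z,\cdot)\nu$. It is defined for all $z$ in the support of $\nu$.

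For a nonnegative sequence write $\langle s_t\rangle=\limsup_TT^{-1}\sum_{t<T}s_t$. The next two conditions are assumed only where stated.

**(E) Persistent exploration.** For some $p>0$ and all $t$ and $a$,
$$\Pr\big(z_{t+1}=(y_t,a)\mid\mathcal F_t,r_t,y_t\big)\ge p.$$

**(C) Continuity of visit frequencies** (Hanneke [6]). For every sequence of Borel sets $D_n\downarrow\emptyset$, almost surely $\lim_n\langle1_{D_n}(x_t)\rangle=0$.

Condition (E) allows $\epsilon$-greedy choices based on the current estimates. Condition (C) says that the trajectory does not spend a fixed fraction of its time in sets that shrink to nothing.

## 3 Proofs of Convergence

The proof in [10] rests on uniform convergence, which is unavailable here: the cost at a pair that is never visited can be changed without affecting the data. Instead we show that if the error is at most $u$ outside a negligible set, then it is at most $\gamma u$ outside another negligible set. In Section 3.2 the negligible sets are sets of pairs, and in Section 3.3 they are sets of times.

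### 3.1 Auxiliary Results

**Lemma 1.**

*(a) Suppose that for each $T$, $M_T$ is a sum of at most $T$ martingale differences, bounded by a constant independent of $T$. Then $M_T=o(T^{2/3})$ almost surely.*

*(b) Let $(\mathcal G_n)$ be a filtration. Let $S_n$ be uniformly bounded and $\mathcal G_{n+1}$-measurable, with $\sum S_n^2<\infty$ almost surely. Then almost surely $\sum E[S_n^2|\mathcal G_{n-1}]<\infty$ and $\sum(S_n-E[S_n|\mathcal G_{n-1}])$ converges.*

*(c) Let real sequences satisfy $Y_{n+1}=(1-\lambda_n)Y_n+\lambda_n\mu_n+\epsilon_n$, where $0\le\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum\epsilon_n$ converges. Then $\limsup|Y_n-y|\le\limsup|\mu_n-y|$ for every real $y$.*

*Proof.* Part (a) follows from Azuma's inequality and the Borel–Cantelli lemma.

For (b), treat even and odd $n$ separately and use two standard facts [5, Chapter 2]. A series of uniformly bounded nonnegative adapted variables converges almost surely on the same event as the series of their conditional means. A square-integrable martingale converges almost surely on the event where its conditional variances are summable.

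For (c), put $\tau_n=\sum_{j\ge n}\epsilon_j\to0$. Then $Y_n'=Y_n+\tau_n$ satisfies $Y'_{n+1}=(1-\lambda_n)Y_n'+\lambda_n(\mu_n+\tau_n)$. From some index on these are convex combinations, and the weight of the starting value tends to zero. ∎

**Lemma 2.** *Let $\nu$ be a finite measure on $\mathcal Z$ and $f$ a bounded Borel function. For $\nu$-almost every $z$, as $h\to0$,*

$$\int|f-f(z)|\,d\nu_{z,h}\to0,\qquad\liminf h^{-d}\int k_h(z,\cdot)\,d\nu>0.$$

*Proof.* Apply the Lebesgue–Besicovitch theorems [4, Sections 1.6–1.7] for each action. At $\nu$-almost every $z$, the $\nu$-average of $|f-f(z)|$ over $B(z,h)$ tends to zero, and $h^d/\nu(B(z,h))$ has a finite limit. The first claim follows because $k_h(z,\cdot)$ is a mixture of indicators of balls centred at $z$ with radii at most $h$. The second follows because $k$ is bounded below near $0$. ∎

**Lemma 3** (after [6])**.** *Assume (C). If bounded Borel functions satisfy $f_n\downarrow0$, then $\langle f_n(x_t)\rangle\to0$ almost surely. For every bounded Borel $f$ and $\eta>0$ there is a bounded Lipschitz $g$ with $E\langle|f-g|(x_t)\rangle\le\eta$.*

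*Proof.* The first claim follows from $f_n\le\eta+\|f_1\|_\infty1\{f_n>\eta\}$. Now consider the closure of the bounded Lipschitz functions under the seminorm $E\langle|f(x_t)|\rangle$. It is a vector space, and by the first claim it is closed under bounded monotone limits. The bounded Lipschitz functions form an algebra that contains the constants and generates the Borel sets. The functional monotone class theorem completes the proof. ∎

### 3.2 Convergence Almost Everywhere

Divide time into blocks $I_n=[t_n,t_{n+1})$ by finite stopping times $0=t_0<t_1<\cdots$. Put $\mathcal G_n=\mathcal F_{t_n}$ and $A_n=\sum_{t\in I_n}\alpha_t$. Fix deterministic positive radii $h_n\to0$. For a given $z$ and $n\ge1$, define the random measure

$$\Lambda_n(D)=E\Big[\sum_{t\in I_n}c_t(z)\,1\{z_t\in D\cap B(z,h_n)\}\,\Big|\,\mathcal G_{n-1}\Big],\qquad\lambda_n=\Lambda_n(\mathcal Z),$$

taking a regular version. It describes where the nearby experience spread to $z$ is expected to come from.

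**Theorem 1.** *Let $\nu$ be a finite measure on $\mathcal Z$. Assume:*

1. *If $\nu(N)=0$, then $P(\{y:(y,a)\in N\}\mid z)=0$ for all $a$ and $\nu$-almost every $z$.*
2. *The $A_n$ are uniformly bounded, and $\sum A_n^2<\infty$ almost surely.*

*Assume also that for $\nu$-almost every $z$, almost surely:*

3. *$\sum_tc_t(z)=\infty$ and $\sum_n\sum_{t\in I_n}c_t(z)1\{z_t\notin B(z,h_n)\}<\infty$.*
4. *$\Lambda_n\le\Gamma\lambda_n\nu_{z,h_n}$ for all large $n$, where $\Gamma<\infty$ may be random and depend on $z$.*

*Then, almost surely, $Q_t(z)\to Q^*(z)$ for $\nu$-almost every $z$.*

For finite $\mathcal X$, take counting measure, $t_n=n$, and radii so small that $B(z,h_n)=\{z\}$. Conditions 1 and 4 are then automatic. Conditions 2 and 3 follow from the hypotheses of [10], because $c_t(z)=O(\alpha_t^2)$ when $z\ne z_t$. Their theorem is therefore a special case. In general, condition 4 cannot be omitted (Section 5.1).

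*Proof. Step 1: a single pair.* Fix $z$ in the support of $\nu$ satisfying conditions 3 and 4. Put $Y_n=Q_{t_n}(z)$ and $F_n=\mathcal TQ_{t_{n-1}}$. For $t\in I_n$ put $\tilde c_t=c_t(z)1\{z_t\in B(z,h_n)\}$, and let

$$S_n=\sum_{t\in I_n}\tilde c_t\,[F_n(z_t)+K_t(z)-Y_{n-1}].$$

By (1), the difference $Y_{n+1}-Y_n-S_n$ has three parts, each the general term of an almost surely convergent series:

- The noise $\sum_{t\in I_n}c_t(z)w_t$, where $w_t=r_t+\gamma V_t(y_t)-\mathcal TQ_t(z_t)$. The $w_t$ are bounded martingale differences, and $\sum c_t(z)^2\le\sum A_n^2<\infty$.
- The remaining terms with $z_t\notin B(z,h_n)$. They are absolutely summable by condition 3.
- The effect of replacing $Q_t$ by $Q_{t_{n-1}}$. By (2) it is at most $CA_n(A_{n-1}+A_n)$.

Since $|S_n|\le CA_n$, Lemma 1(b) applies to $S_n$. It also applies to $\sum_{t\in I_n}\tilde c_t$, which together with condition 3 gives $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$.

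Both $F_n$ and $Y_{n-1}$ are $\mathcal G_{n-1}$-measurable, so

$$E[S_n|\mathcal G_{n-1}]=\lambda_n(\mu_n-Y_{n-1}),\qquad\Big|\mu_n-\lambda_n^{-1}\!\int F_n\,d\Lambda_n\Big|\le\kappa(h_n).$$

When $\lambda_n=0$ we set $\mu_n=Q^*(z)$ instead. Replacing $Y_{n-1}$ by $Y_n$ costs at most $C\lambda_nA_{n-1}$, which is summable. Lemma 1(c), (2) and $A_n\to0$ now give

$$\limsup_t|e_t(z)|\le\limsup_n|\mu_n-Q^*(z)|.$$

By condition 4, for all $b\ge0$ and large $n$,

$$|\mu_n-Q^*(z)|\le b+\kappa(h_n)+\Gamma\int(|F_n-Q^*(z)|-b)_+\,d\nu_{z,h_n}.$$

Thus, almost surely, for every rational $b\ge0$,

$$\int(|F_n-Q^*(z)|-b)_+\,d\nu_{z,h_n}\to0\quad\Longrightarrow\quad\limsup_t|e_t(z)|\le b.\tag{3}$$

*Step 2: contraction.* Statement (3) is jointly measurable in the run and $z$. By Fubini's theorem, on almost every run it holds for $\nu$-almost every $z$. Fix such a run. The rest of the argument is deterministic, so it may use functions that depend on the whole run.

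Let $u\le M$ be the $\nu$-essential supremum of $\limsup_t|e_t|$, and put

$$g_s(z)=\int\max_a\sup_{t\ge s}|e_t(y,a)|\,P(dy|z).$$

By condition 1 and bounded convergence, $\lim_sg_s\le u$ almost everywhere. Take $z$ at which this inequality and (3) hold, and at which Lemma 2 holds for $Q^*$ and every $g_s$. Almost every $z$ qualifies.

Given a rational $b>\gamma u$, choose $s$ with $\gamma g_s(z)\le b$. For large $n$ we have $|F_n-Q^*|\le\gamma g_s$ everywhere, so

$$(|F_n-Q^*(z)|-b)_+\le|Q^*-Q^*(z)|+\gamma|g_s-g_s(z)|.$$

Lemma 2 and (3) give $\limsup_t|e_t(z)|\le b$. Hence $u\le\gamma u$, and $u=0$. ∎

### 3.3 Convergence along the Trajectory

We now dispense with the reference measure. Let $\alpha_t,h_t\in(0,1]$ be deterministic and nonincreasing, with

$$\alpha_t\to0,\quad h_t\to0,\quad t\alpha_th_t^d\to\infty,\quad\inf_t\frac{\alpha_{2t}}{\alpha_t}>0,\quad\inf_t\frac{h_{2t}}{h_t}>0.\tag{4}$$

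Assume that, for a constant $L\ge1$,

$$\sigma_t(z_t)=1,\qquad\sigma_t=0\text{ outside }B(z_t,h_t),\qquad|\sigma_t(x,a)-\sigma_t(x',a)|\le L|x-x'|/h_t.\tag{5}$$

These requirements concern only the algorithm.

**Theorem 2.** *Under (4), (5), (E) and (C), almost surely*

$$\frac1T\sum_{t<T}\Big(|Q_t(z_t)-Q^*(z_t)|+\max_a|Q_t(y_t,a)-Q^*(y_t,a)|\Big)\to0.$$

*Proof.* We work in a window $T\le t<2T$, and unspecified sums over times run over this window. For a nonnegative sequence, $\limsup_TT^{-1}\sum_ts_t\le2\langle s_t\rangle$. Conversely, $\sum_ts_t=o(T)$ implies $\langle s_t\rangle=0$, by dyadic decomposition.

For $T\le i<t<2T$ define

$$W_{ti}=c_i(z_t)\prod_{i<j<t}(1-c_j(z_t)),\qquad\Pi_t=\prod_{T\le j<t}(1-c_j(z_t)),$$

with $\Pi_T=1$ and $W_{ti}=0$ for $i\ge t$. Then $\Pi_t+\sum_iW_{ti}=1$. Let $\xi_i=r_i+\gamma V^*(y_i)-Q^*(z_i)$, which is a bounded martingale difference. Unrolling (1) at the pair $z_t$ gives

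$$e_t(z_t)=\Pi_te_T(z_t)+\sum_iW_{ti}\big[Q^*(z_i)-Q^*(z_t)+K_i(z_t)+\xi_i+\gamma(V_i-V^*)(y_i)\big].\tag{6}$$

*Step 1: each experience has bounded total influence.* Partition $\mathbb R^d$ by a grid of cubes of diameter $\delta h_{2T}$, where $\delta\le\delta_0=1/(2L)$. A *$\delta$-cell* is a nonempty set of the form $(\text{cube}\cap\mathcal X)\times\{a\}$. By (4), a ball of radius $2h_T$ meets at most $C_\delta$ cells. By (5), if $z$ shares a cell with $z_j$, then

$$c_j(z)\ge\alpha_{2T}/2.\tag{7}$$

For $i<t$ put

$$\overline W_{ti}=\alpha_T\,1\{z_t\in B(z_i,2h_T)\}\prod_{i<j<t}(1-c_j(z_t))\ \ge\ W_{ti}.$$

If $t$ is the $l$-th visit after time $i$ to its $\delta_0$-cell, (7) gives $\overline W_{ti}\le\alpha_T(1-\alpha_{2T}/2)^{l-1}$. Summing over $l$ and over the cells that meet $B(z_i,2h_T)$,

$$\sum_{t>i}\overline W_{ti}\le2C_{\delta_0}\alpha_T/\alpha_{2T}\le C.\tag{8}$$

This holds for every sequence of visits.

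*Step 2: the initial values.* By (7), the sum of $\Pi_t$ over the visits to one $\delta_0$-cell is at most $2/\alpha_{2T}$. At most $C_nh_{2T}^{-d}$ such cells meet $\{|x|\le n\}$. Therefore

$$\sum_t\Pi_t\le\frac{2C_n}{\alpha_{2T}h_{2T}^d}+\sum_t1\{|x_t|>n\}.$$

The first term is $o(T)$ by (4). Letting $n\to\infty$ and using (C), we get $\sum_t\Pi_t=o(T)$ almost surely.

*Step 3: the bias.* Let $g$ be bounded, and Lipschitz in the state. If $W_{ti}>0$, then $z_t\in B(z_i,h_T)$. By (8) and $\sum_iW_{ti}\le1$,

$$\sum_{t,i}W_{ti}|Q^*(z_i)-Q^*(z_t)|\le C\sum_t|Q^*-g|(z_t)+T\operatorname{Lip}(g)\,h_T.$$

After division by $T$, the upper limit of the left side is at most $2C\langle|Q^*-g|(z_t)\rangle$. By Lemma 3, applied for each action, the expectation of this bound can be made arbitrarily small. So the left side is $o(T)$ almost surely. The offsets contribute at most $T\kappa(h_T)=o(T)$.

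*Step 4: the noise.* Define $N_T=0$ and $N_{t+1}(z)=(1-c_t(z))N_t(z)+c_t(z)\xi_t$. These functions are uniformly bounded, and the noise term in (6) is $N_t(z_t)$. The point $z_t$ may depend on the past noise, so we first move it to a fixed set.

Choose a representative in each $\delta$-cell, and let $z^\circ$ be the representative of the cell containing $z$. The difference $\Delta_i=N_i(z)-N_i(z^\circ)$ satisfies

$$\Delta_{i+1}=(1-c_i(z))\Delta_i+(c_i(z)-c_i(z^\circ))(\xi_i-N_i(z^\circ)).$$

By (5), $|c_i(z)-c_i(z^\circ)|\le L\delta\alpha_T1\{z\in B(z_i,2h_T)\}$. Unrolling at $z=z_t$ and using (8),

$$\sum_t|N_t(z_t)-N_t(z_t^\circ)|\le C\delta T,\tag{9}$$

where $C$ does not depend on $\delta$.

At each representative, squaring the recursion gives

$$c_tN_t^2\le N_t^2-N_{t+1}^2+2c_t(1-c_t)N_t\xi_t+c_t^2\xi_t^2.$$

Sum over $t$ and over all representatives. At each time at most $C_\delta$ representatives have $c_t\ne0$. With (7) we obtain

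$$\frac{\alpha_{2T}}2\sum_tN_t(z_t^\circ)^2\le\alpha_T\sum_tH_t\xi_t+C_\delta\alpha_T^2T,$$

where $H_t$ is $\mathcal F_t$-measurable and $|H_t|\le C_\delta$. By Lemma 1(a) and (4), $\sum_tN_t(z_t^\circ)^2=o(T)$ almost surely. Apply the Cauchy–Schwarz inequality and (9), and let $\delta\to0$ along a sequence. This gives $\sum_t|N_t(z_t)|=o(T)$ almost surely.

*Step 5: contraction.* Put $s_t=|e_t(z_t)|$ and $\bar s_t=\max_a|e_t(y_t,a)|$. Suppose that $\langle(\bar s_t-u)_+\rangle=0$ almost surely for a constant $u\ge0$. This is true for $u=M$.

The last term in (6) has absolute value at most $\gamma u+\sum_iW_{ti}(\bar s_i-u)_+$. Steps 1–4 therefore give

$$\sum_t(s_t-\gamma u)_+\le o(T)+C\sum_i(\bar s_i-u)_+=o(T).$$

The function $e_{t+1}$ is determined by $\mathcal F_t,r_t,y_t$. Hence (E) and (2) imply

$$E[(s_{t+1}-\gamma u)_+\mid\mathcal F_t,r_t,y_t]\ge p(\bar s_t-\gamma u)_+-C\alpha_t.$$

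By Lemma 1(a), $\langle(\bar s_t-\gamma u)_+\rangle=0$ almost surely. By induction, $\langle s_t\rangle$ and $\langle\bar s_t\rangle$ are at most $\gamma^nM$ for every $n\ge1$. ∎

### 3.4 Necessity of Condition (C)

**Theorem 3.** *Fix $P$ and a way of selecting the pairs $z_t$ that ignores the costs. Suppose that $x_0,x_1,\dots$ are almost surely distinct and that (C) fails. Let $\hat q_t$ be any measurable function of $(z_i,y_i)_{i\le t}$, of $r_0,\dots,r_{t-1}$ and of independent randomness. Then there is a Borel cost function $r=f(x)\in\{0,1\}$ for which $\langle|\hat q_t-Q^*(z_t)|\rangle>0$ with positive probability.*

*Proof.* There are sets $D_n\downarrow\emptyset$, a number $\eta>0$ and an event $\Omega_0$ of positive probability on which $\langle1_{D_n}(x_t)\rangle>\eta$ for all $n$. Start with $n_1=1$ and $T_0=0$. For each $j\ge1$ choose, in this order, $T_j>T_{j-1}$, $n_{j+1}>n_j$ and $\ell_j>0$, so that each of the following fails with probability at most $2^{-j}$:

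- If $\Omega_0$ occurs, then $\sum_{t<T}1_{D_{n_j}}(x_t)>\eta T$ for some $T\in(T_{j-1},T_j]$.
- No $x_t$ with $t<T_j$ lies in $D_{n_{j+1}}$.
- The states $x_t$ with $t<T_j$ are more than $\ell_j$ apart.

Split $D_{n_j}\setminus D_{n_{j+1}}$ into countably many Borel pieces of diameter at most $\ell_j$. Together with $\mathcal X\setminus D_1$, all these pieces partition $\mathcal X$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$, the times at which a piece is first visited have upper density at least $\eta$.

Let $f$ equal an independent fair bit on each piece. The law of the trajectory does not depend on $f$. Condition on the trajectory and on the learner's randomness. At the first visit $t$ to a piece, $\hat q_t$ does not depend on that piece's bit. Changing the bit from $0$ to $1$ raises $Q^*(z_t)$ by at least $1$, because the immediate cost rises by $1$ and $V^*$ is monotone in the costs. Hence

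$$E_f\min\{1,|\hat q_t-Q^*(z_t)|\}\ge1/2.$$

By the reverse Fatou lemma, $E_f\langle\min\{1,|\hat q_t-Q^*(z_t)|\}\rangle\ge\eta/2$ almost surely on $\Omega_0$. Fubini's theorem gives a deterministic $f$ with the required property. ∎

For cost-independent experience with distinct states that satisfies (E), Theorems 2 and 3 give an exact criterion. Some method achieves vanishing time-averaged error at the visited pairs, for all bounded cost functions, if and only if (C) holds. In that case (1), with (4) and (5), is such a method.

## 4 Embedding Prior Knowledge

Both variants proposed in [10] are covered. The QS algorithm has $K_t=0$. The derivative variant has $K_t(x,a)=(x-x_t)\cdot\hat D_t$, taken as zero outside $B(z_t,1)$. The estimates $\hat D_t$ must be uniformly bounded, but they need not be accurate, and $Q^*$ need not have a derivative.

In this section $\sigma_t=k_h(\cdot,z_t)$, with the radius $h$ specified below. For example, the tent with

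$$\alpha_t=(t+1)^{-2/3},\qquad h_t=(t+1)^{-1/(4d)}\tag{10}$$

satisfies (4), (5) and the schedule requirements of Corollary 1(a). No knowledge of the process is needed to choose it.

### 4.1 Trajectories and Repeated Trials

**Corollary 1.** *In each of the following cases, almost surely $Q_t\to Q^*$ at $\nu$-almost every pair.*

*(a) Condition (E) holds. There are $m\ge1$ and finite measures $\nu_-,\nu$ with the same null sets such that*
$$\nu_-\le\Pr(z_{t+m}\in\cdot\mid\mathcal F_t)\le\nu\quad\text{for all }t.$$
*The rates $\alpha_t$ and radii $h_t\to0$ are deterministic and nonincreasing, with $\sum\alpha_t^2<\infty$ and $\sum\alpha_th_t^d=\infty$.*

*(b) Experience consists of almost surely finite trials. Each starts from a state drawn from a law $\nu_0$ independently of the past. After each step the trial either ends or continues from $y_t$. Each initial action and each continuation $(y_t,a)$ has conditional probability at least $p>0$. Step $j=0,1,\dots$ of trial $n$ uses the rate $\beta_n(2|\mathcal A|)^{-j}$ and the radius $h_n$, where $\beta_n\in[0,1]$ and $h_n\to0$ are deterministic, $\sum\beta_n^2<\infty$ and $\sum\beta_nh_n^d=\infty$. Here $\nu$ is a measure whose null sets are those that no policy reaches from $\nu_0$ with positive probability.*

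*In case (b), the expected discounted cost from $\nu_0$ of the greedy policy for $Q_t$ also converges almost surely to the optimum.*

Case (b) places no restriction on $P$. The dynamics may be deterministic and nowhere continuous.

*Proof.* In case (a), take $t_n=nm$ and block radii $h=h_{nm}$. Monotonicity gives

$$\Lambda_n\le m\alpha_{nm}k_h(z,\cdot)\nu,\qquad\lambda_n\ge\alpha_{nm}\int k_h(z,\cdot)\,d\nu_-.$$

If $\nu(N)=0$, then $\Pr(z_{m+1}\in N)=0$, so (E) gives $\Pr((y_m,a)\in N)=0$. The law of $z_m$ dominates $\nu_-$, and condition 1 of Theorem 1 follows.

In case (b), use the trials as blocks. Define $\rho_0(D\times\{a\})=\nu_0(D)$ and $\rho_{j+1}(D\times\{a\})=\int P(D|z)\,\rho_j(dz)$, so that $\rho_j$ has mass $|\mathcal A|^{j+1}$. Put

$$\nu=\sum_j(2|\mathcal A|)^{-j}\rho_j,\qquad\nu_-=\sum_j(2|\mathcal A|)^{-j}p^{j+1}\rho_j.$$

Condition 1 is immediate from the definition of $\rho_{j+1}$. Under any policy the law of the pair at step $j$ is at most $\rho_j$, and under the uniform policy it is proportional to $\rho_j$. So $\nu$ has the stated null sets. By induction, given $\mathcal G_{n-1}$, the law of the pair at step $j$ of trial $n$, restricted to the event that this step occurs, lies between $p^{j+1}\rho_j$ and $\rho_j$. Thus, with $h=h_n$,

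$$\Lambda_n\le\beta_nk_h(z,\cdot)\nu,\qquad\lambda_n\ge\beta_n\int k_h(z,\cdot)\,d\nu_-.$$

In both cases, condition 2 is clear and nothing is spread from outside the ball. Lemma 2, applied to the almost everywhere positive density $d\nu_-/d\nu$, gives condition 4. Its second assertion then gives $\sum\lambda_n=\infty$, and Lemma 1(b) yields $\sum_tc_t(z)=\infty$. So Theorem 1 applies.

Finally, the excess cost of a policy is the expected discounted sum of its gaps $Q^*(x,a)-V^*(x)$. For the greedy policy the gap is at most $2\max_a|e_t(x,a)|$. Its excess cost is therefore at most

$$2\sum_j\gamma^j\min\Big\{M,\int|e_t|\,d\rho_j\Big\},$$

which tends to zero by dominated convergence. ∎

### 4.2 Checking Condition (C)

**Proposition 1.** *Condition (C) holds if $(x_t)$ is stationary. It also holds if $x_{t+1}$ has conditional law $P'(\cdot|z_t)$ given $\mathcal F_t$, for some kernel $P'$, and one of the following is true:*

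*(i) $P'(\cdot|z)\le\nu_+$ for all $z$, where $\nu_+$ is a finite measure.*

*(ii) $\Pr(x_{t+m}\in\cdot\mid\mathcal F_t)\ge\theta\nu_0$ for all $t$, where $m\ge1$, $\theta>0$ and $\nu_0$ is a probability measure.*

A single trajectory has $P'=P$. Restarting from $\nu_0$ with probability $\theta$ at each step gives (ii), for every $P$ and every policy.

*Proof.* In the stationary case, Birkhoff's theorem gives $E\langle1_D(x_t)\rangle=\Pr(x_0\in D)$. In case (i), Lemma 1(a) gives $\langle1_D(x_t)\rangle\le\nu_+(D)$. Each of these implies (C).

In case (ii), put $\phi_0=1_D$ and $\phi_{j+1}(x)=\max_a\int\phi_j\,dP'(\cdot|x,a)$. Then $\Pr(x_{t+j}\in D|\mathcal F_t)\le\phi_j(x_t)$. Define $u_0=1$ and $u_{j+1}=(1-\theta)u_j+\theta\int\phi_{jm}\,d\nu_0$.

We claim that $\Pr(x_{t+jm}\in D|\mathcal F_t)\le u_j$ for all $t$. If this holds for $j$, then

$$\Pr(x_{t+(j+1)m}\in D\mid\mathcal F_{t+m})\le u_j-(u_j-\phi_{jm}(x_{t+m}))_+.$$

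Conditioning on $\mathcal F_t$ and using (ii) proves it for $j+1$.

Lemma 1(a), applied to each residue class modulo $jm$, gives $\langle1_D(x_t)\rangle\le u_j$. As $D\downarrow\emptyset$, every $\phi_i$ decreases to zero because $\mathcal A$ is finite. Thus $u_j\to(1-\theta)^j$, and $j$ is arbitrary. ∎

## 5 Vanishing Exploration

### 5.1 A Counterexample

With a look-up table, exploration may die out as long as every pair is tried infinitely often [14, 19]. On a continuum this can fail, however slowly exploration decays.

**Proposition 2.** *Let $0<p_t\le1/2$ tend to zero. Take $\mathcal X=[0,1]$, $\gamma=0$, $Q_0=0$, $K_t=0$ and tent spreading with any schedule satisfying (4). There is a two-action problem with independent uniform states, and a policy that takes each action with probability at least $p_t$, such that for every $x$ in a set of measure at least $1/2$ we have $Q^*(x,1)=1$ but $Q_t(x,1)\to0$ in probability.*

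*Proof.* Put $q_t=\max\{\sqrt{p_t},1/((t+1)\alpha_th_t)\}$, which tends to zero. For $j\ge2$ choose strictly increasing $T_j$ with $q_t\le2^{-j}$ for $t\ge T_j$. Let $U_j$ be the set where the fractional part of $n_jx$ is below $2^{-j}$. Take the integer $n_j$ so large that $U_j$ fills a fraction at least $2^{-j-1}$ of every subinterval of length at least $h_{T_{j+1}}/2$.

The set $U=\bigcup_{j\ge2}U_j$ has measure at most $1/2$. For $t\ge T_2$ it fills a fraction at least $q_t/2$ of every subinterval of length $h_t/2$.

Action $0$ costs $1/2$. Action $1$ costs $0$ on $U$ and $1$ elsewhere. The policy takes the optimal action with probability $1-p_t$. For fixed $x$ and $t\ge T_2$, independence gives

$$EQ_{t+1}(x,1)=(1-l_t)EQ_t(x,1)+v_t,\qquad l_t\ge\alpha_th_tq_t/16,\qquad0\le v_t\le\alpha_th_tp_t,$$

where $l_t=Ec_t(x,1)\le\alpha_t$. Thus $\sum l_t=\infty$ and $v_t/l_t\le16\sqrt{p_t}\to0$. Lemma 1(c) gives $EQ_t(x,1)\to0$. Since $Q_t\ge0$, the claim holds off $U$. ∎

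The conclusions of Theorems 1 and 2 both fail in this example. Condition (C) holds, so the constant $p$ in (E) cannot be replaced by any sequence tending to zero. If $\sum\alpha_t^2<\infty$ and $\sum\alpha_th_tp_t=\infty$, then conditions 1–3 of Theorem 1 hold with $t_n=n$ and Lebesgue measure for each action. So condition 4 cannot be dropped.

### 5.2 Learning in Bursts

The failure occurs because the policy selects unrepresentative points within each neighbourhood. It can be avoided by learning only from randomly timed bursts of exploration.

Consider a single trajectory with states $X_s$ and actions $U_s$. Put $q_s=\frac12(s+1)^{-1/3}$ and $b_{-1}=0$. At time $s$, after observing $X_s$, the controller proceeds as follows:

1. It draws $b_s\in\{0,1\}$, equal to $1$ with probability $q_s+b_{s-1}/2$.
2. If $b_s=1$, it takes a uniformly random action and applies (1), with tent spreading and the schedule (10). The index $t$ counts only these steps.
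3. If $b_s=0$, it acts greedily and makes no update.

**Corollary 2.** *If the resulting sequence $(X_s)$ satisfies (C), then almost surely*

$$\frac1S\sum_{s<S}\big[Q^*(X_s,U_s)-V^*(X_s)\big]\to0.$$

*In particular, this holds if $P(\cdot|z)\ge\theta\nu_0$ for all $z$, or if $P(\cdot|z)\le\nu_+$ for all $z$, with $\theta,\nu_0,\nu_+$ as in Proposition 1.*

*Proof.* Put $\Sigma_S=\sum_{s<S}q_s$, which has order $S^{2/3}$. Let $\bar P$ be the transition operator under a uniformly random action. For Borel $f$ with $0\le f\le1$, two applications of Lemma 1(a) give

$$\sum_{s<S}b_sf(X_s)=\sum_{s<S}q_sf(X_s)+\frac12\sum_{s<S}b_s\bar Pf(X_s)+o(\Sigma_S).$$

Taking $f=1$ shows that $\sum_{s<S}b_s\sim2\Sigma_S$.

Let $\Phi(f)=\limsup_S\Sigma_S^{-1}\sum_{s<S}b_sf(X_s)$, so that $\Phi(f)\le2$. Since $q_s$ decreases, summation by parts gives $\Phi(f)\le\langle f(X_s)\rangle+\frac12\Phi(\bar Pf)$. Iterating,

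$$\Phi(f)\le\sum_{j\ge0}2^{-j}\langle\bar P^jf(X_s)\rangle.$$

If $D_n\downarrow\emptyset$, then $\bar P^j1_{D_n}\downarrow0$ for each $j$, so $\Phi(1_{D_n})\to0$ by Lemma 3. The learning steps therefore satisfy (C). They also satisfy (E), with $p=1/(2|\mathcal A|)$.

Let $e^{(s)}$ be the error of the estimate held at time $s$. Theorem 2 gives

$$\sum_{s<S}b_s|e^{(s)}(X_s,U_s)|=o(\Sigma_S).$$

Given the past and $X_s$, the summand has mean at least $q_s\max_a|e^{(s)}(X_s,a)|/|\mathcal A|$. Also $q_s\ge\Sigma_S/(CS)$ for $s<S$. Lemma 1(a) therefore yields $\langle\max_a|e^{(s)}(X_s,a)|\rangle=0$. The gap of a greedy action is at most twice this error, and the exploring steps have density zero. The last assertion follows from Proposition 1. ∎

## 6 Related Literature

Tabular convergence with decaying spreading goes back to Ribeiro and Szepesvári [11], and multistate updates are also analysed by Szepesvári and Littman [16]. The formulation with an offset is that of [10].

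For continuous states, Szepesvári and Smart [17] combine spreading with interpolation, and Ormoneit and Sen [8] study kernel averages of stored transitions. Both assume regularity of the model. Shah and Xie [12] and Zhao and Lai [20] obtain rates for nearest-neighbour Q-learning with Lipschitz rewards and transition densities. For bounded state spaces, the assumptions of [20] on transitions and policy imply those of Corollary 1(a). Sinclair, Banerjee and Yu [13] allow adaptive policies in episodic problems, but require Lipschitz action values. These quantitative bounds are not implied by our results.

The closest convergence theorem under weak regularity that we know is that of Kara, Saldi and Yüksel [7]. They use a fixed quantiser and a fixed exploration policy with an ergodicity assumption. The iterates converge to the solution of a finite model, which is nearly optimal for fine quantisers when the transitions are weakly continuous. Here a single recursion approaches $Q^*$ itself, with no continuity and with a policy that may depend on the estimates. We know of no earlier result of this kind for Q-learning.

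Several ideas come from regression, which is the case $\gamma=0$ with one action. There, (1) with $K_t=0$ is the recursive estimate of Révész [9]. Walk [18] proved universal pointwise consistency of recursive estimates for independent data, and the use of differentiation theorems as in Lemma 2 follows Devroye [3]. Inequality (8) is a pathwise form of the first condition in Stone's theorem [15]. Blanchard [1] limits the reuse of each example for a similar purpose.

Condition (C), the approximation in Lemma 3 and the random labelling in Theorem 3 come from Hanneke [6]. Blanchard, Hanneke and Jaillet [2] relate (C) to visits to partitions once repetitions are removed, and treat contextual bandits. Our additions are the treatment of bootstrapped targets without uniform convergence, and the proof that (1) itself controls the influence and the noise of adaptively chosen experience.

## 7 Summary

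The convergence theorem of Ribeiro and Hemerly extends from look-up tables to Borel state spaces with finitely many actions and bounded costs, even when the embedded notion of similarity is wrong. Under the conditions of Theorem 1, the estimates converge almost everywhere. With shrinking Lipschitz spreading, persistent exploration and condition (C), their time-averaged error vanishes. For non-repeating, cost-independent experience, no method can dispense with (C). We have not determined the exact condition when states may repeat.

## References

[1] M. Blanchard. Universal online learning: an optimistically universal learning rule. In *Conference on Learning Theory*, 2022.

[2] M. Blanchard, S. Hanneke, and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.

[3] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics*, 9, 1981.

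[4] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[5] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[6] S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *Journal of Machine Learning Research*, 22, 2021.

[7] A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023. arXiv:2111.06781.

[8] D. Ormoneit and Ś. Sen. Kernel-based reinforcement learning. *Machine Learning*, 49, 2002.

[9] P. Révész. How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. *Mathematische Operationsforschung und Statistik, Series Statistics*, 8, 1977.

[10] C. H. C. Ribeiro and E. M. Hemerly. Autonomous learning based on cost assumptions: theoretical studies and experiments in robot control. *International Journal of Neural Systems*, 9, 1999.

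[11] C. H. C. Ribeiro and C. Szepesvári. Q-learning combined with spreading: convergence and results. In *ISRF-IEE International Conference on Intelligent and Cognitive Systems*, 1996.

[12] D. Shah and Q. Xie. Q-learning with nearest neighbors. In *Advances in Neural Information Processing Systems*, 2018. arXiv:1802.03900.

[13] S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 3, 2019.

[14] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 2000.

[15] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5, 1977.

[16] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11, 1999.

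[17] C. Szepesvári and W. D. Smart. Interpolation-based Q-learning. In *International Conference on Machine Learning*, 2004.

[18] H. Walk. Strong universal pointwise consistency of recursive regression estimates. *Annals of the Institute of Statistical Mathematics*, 53, 2001.

[19] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[20] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
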